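# Compact Semialgebraic Sets Satisfying the Normal Cone Condition Realize Exactly the Simply Connected Finite Homotopy Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The combined homotopy interior point method for nonconvex multiobjective programming replaces convexity by the normal cone condition. Together with the Mangasarian-Fromovitz constraint qualification, this condition forces a compact feasible set to be contractible. In this paper, we determine what it forces without a constraint qualification. A finite complex is homotopy equivalent to a nonempty compact semialgebraic set satisfying the normal cone condition if and only if it is simply connected. This holds for both the Fréchet and the limiting normal cone. In ambient dimension at most three, such sets are contractible. In high dimension they can lack the fixed point property, and the zero set of the homotopy can be unbounded for every smooth objective and every initial point, even under Guignard's constraint qualification.

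**Keywords:** Multiobjective Programming Problem; Homotopy Method; Normal Cone Condition; Constraint Qualification; Homotopy Type

## 1. Introduction

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. Inequalities between vectors are componentwise, smooth means $C^\infty$, and simply connected spaces are nonempty and path connected.

Consider the multiobjective programming problem (MOP)

$$\min f(x)\quad \text{s.t. } g(x)\le 0,\ h(x)=0,$$

where $f,g,h$ are smooth vector functions on $\mathbb R^n$. Let

$$\Omega=\{x: g(x)<0,\ h(x)=0\},\qquad I(x)=\{j: g_j(x)=0\}.$$

A feasible point $x$ is a Karush-Kuhn-Tucker (KKT) point if

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu+\nabla h(x)^Tv=0,\qquad Ug(x)=0 \tag{1}$$

for some nonzero $\lambda\ge0$, some $u\ge0$ and some $v$, where $U=\operatorname{diag}(u)$.

Lin, Li and Yu (see Ref. [3]) developed the combined homotopy interior point method for nonconvex programs under a normal cone condition. Yu and Lin (see Ref. [4]) used this condition to obtain a Brouwer fixed point theorem on nonconvex regions. For (MOP), Song and Yao (see Refs. [1,2]) follow the zeros of

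$$H(\omega,\omega^0,\mu)=\begin{bmatrix}(1-\mu)(\nabla f(x)^T\lambda+\nabla g(x)^Tu)+\nabla h(x)^Tv+\mu(x-x^0)\\ h(x)\\ Ug(x)-\mu U^0g(x^0)\\ (1-\mu)(1-\sum_i\lambda_i)\mathbf 1-\mu(\lambda^{2/5}-(\lambda^0)^{2/5})\end{bmatrix}. \tag{2}$$

Here $\omega=(x,\lambda,u,v)$, with $x\in\Omega$, $\lambda>0$, $u>0$, and $\mu\in(0,1]$. An initial point $\omega^0$ has the same form, with $\sum_i\lambda_i^0=1$ and $v^0=0$.

For a closed set $M$ and $x\in M$, the Fréchet normal cone is

$$\hat N_M(x)=\{\nu:\langle\nu,y-x\rangle\le o(|y-x|)\text{ as }y\to x\text{ in }M\}.$$

The limiting normal cone $N_M(x)$ consists of the limits of vectors $\nu_k\in\hat N_M(x_k)$ with $x_k\to x$. It has a closed graph (see Ref. [7]). With $M=\overline\Omega$, the assumptions of Ref. [1] are:

(A1) $\Omega$ is nonempty and bounded;

(A2) the Mangasarian-Fromovitz constraint qualification (MFCQ) holds on $M$;

(A3) (normal cone condition) $(x+\hat N_M(x))\cap M=\{x\}$ for all $x\in M$.

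Condition (A2) implies Guignard's constraint qualification, which is the identity

$$\hat N_M(x)=\Big\{\sum_{j\in I(x)}u_j\nabla g_j(x)+\nabla h(x)^Tv:\ u_j\ge0,\ v\text{ arbitrary}\Big\}. \tag{3}$$

The main step of Ref. [1] is the following bound. It is stated there for the path from $(\omega^0,1)$, but the argument applies to any sequence of zeros.

**Theorem 1.1** (*Boundedness*) *Under* (A1), (A2) *and* (A3), *the zero set of* (2) *is bounded.*

These assumptions also make $M$ contractible, by a standard deformation argument (compare Ref. [8]). Indeed, at each $x\ne x^0$, Farkas' lemma and MFCQ give a direction tangent to $\{h=0\}$ that strictly decreases the active constraints and $|x-x^0|$. A partition of unity then gives a flow that deforms $M$ into a small disc around $x^0$.

Other work has modified the cone (see Ref. [5]) or imposed the condition at one reference point (see Ref. [6], where it is observed to fail on the circle). These papers keep a regularity assumption on the constraints. However, (A3) as formulated in Ref. [1] makes sense for every compact set. It is natural to ask whether (A3) alone gives the set the topology of a convex set, so that the constraint qualification serves only to control the multipliers.

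The purpose of this paper is to answer this question for compact semialgebraic sets. Condition (A3) forces simple connectivity, and it places no other restriction on the homotopy type. In Section 2, we first prove simple connectivity, then construct the examples, and finally draw the consequences for (2).

The construction borrows three ideas. They are Smale's elimination of critical points of index one (see Ref. [9]), the averaging of second variations over translations (compare Refs. [10,11]), and Schoenberg's embedding by positive definite kernels (see Ref. [12]).

## 2. Main Results

Let $M\subset\mathbb R^n$ be nonempty and compact, and put $M_a(r)=\{x\in M:|x-a|\le r\}$. We need two more conditions.

(A3′) $(x+N_M(x))\cap M=\{x\}$ for all $x\in M$.

(A4) $M_a(r)$ is locally connected for all $a\in M$ and $r>0$.

Clearly (A3′) implies (A3). Compact semialgebraic and subanalytic sets are triangulable (see Ref. [13]). Hence they satisfy (A4) and are neighborhood retracts.

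**Lemma 2.1** *Suppose that* (A3) *holds, $a\in M$ and $r>0$. Then $M_a(r)$ is connected and is the closure of $\{x\in M:|x-a|<r\}$. Moreover,* (A3′) *implies* (A4).

**Proof:** A local minimizer $x$ of $|\cdot-a|$ on $M$ satisfies $a-x\in\hat N_M(x)$, so it equals $a$. This gives the closure assertion. It also gives connectedness, because a nonempty open and closed subset of $M_a(r)$ contains such a local minimizer.

Assume (A3′). If $|x-a|<r$, the sets $M_x(\varepsilon)$ are small connected neighborhoods of $x$ in $M_a(r)$. Let $|x-a|=r$. For small $R>0$, the closed graph property gives $c>0$ such that $\operatorname{dist}(a-z,N_M(z))>c$ on $M_x(R)$.

Put $K=M_a(r)\cap M_x(R)$. Take $y\in K$ with $|y-x|\le R/2$, and an open and closed subset $Q$ of $K$ containing $y$. Let $z$ minimize

$$|z-a|^2+\frac{c}{2R}|z-y|^2$$

on $Q$. The minimum is at most $r^2$. If $|z-x|<R$, then $z$ is a local minimizer on $M$, so $a-z+\frac c{2R}(y-z)\in\hat N_M(z)$. This contradicts the choice of $c$. Thus $|z-y|\ge R/2$, and $Q$ meets the compact set

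$$T=\{z\in K:|z-a|^2\le r^2-cR/8\}.$$

The component of $y$ in $K$ is the intersection of all such $Q$, so it also meets $T$.

Cover $T$ by finitely many connected sets $M_z(\varepsilon)$ contained in $M_a(r)\cap M_x(2R)$. It follows that finitely many components of the latter set cover $M_a(r)\cap M_x(R/2)$. Components are closed, so the one containing $x$ is a neighborhood of $x$ in $M_a(r)$. This proves (A4). ∎

**Theorem 2.2** (*Simple connectivity*) *Suppose that $M$ satisfies* (A3) *and* (A4), *or that it satisfies* (A3′). *Then $M$ is connected and locally connected, and every loop in $M$ is null-homotopic in every neighborhood of $M$. If $M$ is also a neighborhood retract, then it is simply connected.*

**Proof:** By Lemma 2.1, $M$ is connected and locally connected, and (A4) holds in both cases. Let $V$ be a connected open neighborhood of $M$. It suffices to show that the universal covering of $V$ has a continuous section over $M$.

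A section over a connected set is determined by one value, and this value can be prescribed by a deck transformation. A section over a compact set extends to a neighborhood. Put

$$t=\sup\{r: \text{there is a section over }M_a(r)\text{ for every }a\in M\}.$$

Then $t>0$. Suppose that $t<\infty$.

Fix $y\in M$ and a point $\tilde y$ above it. By Lemma 2.1, the sections over $M_y(r)$, $r<t$, with value $\tilde y$ at $y$ combine to a section $\sigma$ over $\{z\in M:|z-y|<t\}$. We extend it to $M_y(t)$.

Let $x\in M$ and $|x-y|=t$. Since $x-y\notin\hat N_M(y)$, there are $y_k\to y$ in $M$ such that

$$\frac{y_k-y}{|y_k-y|}\to e,\qquad \langle e,x-y\rangle>0.$$

By (A4), $x$ has a connected neighborhood $K$ in $M_y(t)$ that lies in an evenly covered ball and on which $\langle e,z-y\rangle$ has a positive lower bound. For large $k$,

$$|z-y_k|<|z-y|\le t\qquad\text{for all }z\in K.$$

Let $\sigma_k$ be the section over $\{z\in M:|z-y_k|<t\}$ with $\sigma_k(y)=\tilde y$. It maps $K$ into one sheet. For each $r<t$ and all large $k$, we have $\sigma_k=\sigma$ on the connected set $M_y(r)$. Hence $\sigma$ maps any two points of $\{z\in K:|z-y|<t\}$ into the same sheet. By the closure assertion of Lemma 2.1, $\sigma$ extends continuously to $M_y(t)$.

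The section extends further to a neighborhood of $M_y(t)$. For some $\varepsilon>0$, this neighborhood contains $M_a(t+\varepsilon)$ for all $a$ near $y$. Since $M$ is compact, this contradicts the definition of $t$. ∎

**Corollary 2.3** *If $n\le3$, every nonempty compact semialgebraic or subanalytic set in $\mathbb R^n$ satisfying* (A3) *is contractible.*

**Proof:** We may regard $M$ as a subset of $\mathbb R^3$. Suppose that $c$ lies in a bounded component of its complement, and let $x$ be a point of $M$ nearest to $c$. The ray from $x$ through $c$ is normal and meets $M$ again, contrary to (A3). So the complement is connected, and Alexander duality gives $H^i(M;\mathbb Z)=0$ for $i\ge2$. By Theorem 2.2, $M$ is a simply connected acyclic polyhedron, hence contractible. ∎

We next prove the converse of Theorem 2.2. We first construct a symmetric substitute for the squared distance whose unwanted stationary points all have a direction of negative curvature. We then move these points onto reentrant edges, where they cease to be stationary. Finally, we replace the substitute by a Euclidean distance.

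From now on, $X\subset\mathbb R^d$, $d\ge5$, is a simply connected compact domain with smooth boundary. After a small isotopy, we may assume that $X=\{g_1\le0\}$, where $g_1$ is a polynomial having $0$ as a regular value.

**Lemma 2.4** *There are an open set $X^+\supset X$ and a complete Riemannian metric on $X^+$ such that:*

a) *a shortest geodesic from a point of $\partial X$ to another point of $X$ starts in a direction pointing strictly into $X$;*

b) *every closed geodesic has a normal variation field with negative second variation of length.*

**Proof:** A simply connected compact cobordism of dimension at least five with simply connected incoming boundary has a Morse function without critical points of index $0$ or $1$ (Ref. [9], Theorem 8.1). Apply this to $X$ with an open ball removed, and fill in the ball. We obtain a Morse function $F\le0$ on $X$ that has no critical point of index one and has $\partial X$ as its regular zero level.

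Add an open outer collar $\partial X\times[0,\infty)$, on which $F$ is the second coordinate, to form $X^+$. Take a metric $\mathfrak g_0$ that is a product far out in the collar and is Euclidean in Morse charts, where $F=\text{const}+\frac12(|x''|^2-|x'|^2)$. We use the complete metric $e^{2\Lambda F}\mathfrak g_0$ with $\Lambda$ large.

All computations below refer to $\mathfrak g_0$. Let $\gamma$ be a geodesic of the new metric, parametrized by $\mathfrak g_0$-arclength $s$, with unit tangent $T$. Its curvature vector is $\kappa=\Lambda(\nabla F)^\perp$. Therefore

$$\big(e^{\Lambda F}(F\circ\gamma)'\big)'=e^{\Lambda F}\big(\nabla^2F(T,T)+\Lambda|\nabla F|^2\big). \tag{4}$$

Fix small balls $B_i$ in the charts of the critical points of index at least two. For large $\Lambda$, the last bracket is at least $1$ outside these balls and at least $-1$ inside them. In particular, every critical point of $F\circ\gamma$ in $\{F\ge0\}$ is a strict local minimum. So a geodesic between points of $X$ stays in $X$ and cann’t start tangentially to $\partial X$. This proves a).

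Let $\gamma$ be closed, and put $dm=e^{\Lambda F}ds$. Integrating (4) shows that the balls $B_i$ carry at least half of its mass $m(\gamma)$. For a normal field $V$ supported in a Morse chart, the second variation is

$$\int\big(|\nabla_T^\perp V|^2+\Lambda\nabla^2F(V,V)-\langle\kappa,V\rangle^2\big)\,dm=\int\langle JV,V\rangle\,dm,$$

where

$$JV=-e^{-\Lambda F}\nabla_T^\perp(e^{\Lambda F}\nabla_T^\perp V)+\Lambda(\nabla^2F\,V)^\perp-\langle\kappa,V\rangle\kappa .$$

For a constant vector $b$ in the chart,

$$\nabla_T^\perp b^\perp=-\langle b,T\rangle\kappa,\qquad \nabla_T^\perp\kappa=\Lambda(\nabla^2F\,T)^\perp-\Lambda(F\circ\gamma)'\kappa.$$

Substitution gives $Jb^\perp=\Lambda(\nabla^2F\,b)^\perp$.

In the chart around $B_i$, choose orthonormal $b_1,b_2$ with $\nabla^2F\,b_l=-b_l$. Also fix a cutoff $\theta_i$ supported in the chart and equal to $1$ on $B_i$. The second variation of $\theta_ib_l^\perp$ is

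$$\int\big(((\theta_i\circ\gamma)')^2-\Lambda\theta_i^2\big)|b_l^\perp|^2\,dm.$$

We have $1\le|b_1^\perp|^2+|b_2^\perp|^2\le2$. Hence the sum over $i$ and $l$ is at most $(C-\Lambda/2)m(\gamma)$, where $C$ is independent of $\Lambda$ and $\gamma$. For large $\Lambda$, one of the summands is negative. ∎

Write $z=(p,q)$ and $\tau(p,q)=(q,p)$. For a smooth symmetric function $D_0$ defined near $X\times X$, put

$$Z=\{(p,q)\in X\times X:p\ne q,\ \nabla_pD_0(p,q)=0\},\qquad \mathcal C=Z\cap\tau Z.$$

Thus $\mathcal C$ is the set of critical points of $D_0$ off the diagonal.

**Lemma 2.5** *There is a smooth symmetric function $D_0$, equal to $|p-q|^2$ near the diagonal, such that:*

i) *for $p\in\partial X$ and $q\in X\setminus\{p\}$, the function $D_0(\cdot,q)$ has a negative derivative at $p$ in a direction pointing strictly into $X$;*

ii) *$\nabla^2_{pp}D_0$ has a negative eigenvalue at each point of $Z$;*

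iii) *$\nabla^2D_0$ has at least two negative eigenvalues at each point of $\mathcal C$.*

**Proof:** Let $\varrho$ be the distance for the metric of Lemma 2.4, written in Euclidean coordinates. It is locally Lipschitz, and locally semiconcave off the diagonal (see Ref. [14] for the properties of such functions).

Let $S(p,q)$ be the set of covectors dual to $(-\dot\gamma(0),\dot\gamma(\varrho))$, where $\gamma$ runs over the shortest unit speed geodesics from $p$ to $q$. Off the diagonal, $S$ has a closed graph, and $S(z)=\{\nabla\varrho(z)\}$ where $\varrho$ is differentiable.

Let $\varrho_\varepsilon=\varrho*\varphi_\varepsilon$, where $\varphi$ is a radial mollifier on $\mathbb R^{2d}$ that is positive exactly on the open unit ball. Fix $r_0>0$. We claim that, for small $\varepsilon$, the function $\varrho_\varepsilon$ satisfies i)–iii) on $(X\times X)\cap\{\varrho\ge r_0\}$.

By Lemma 2.4 a) and compactness, the derivative of $\varrho$ in $p$ along the inward Riemannian normal field has a negative upper bound almost everywhere near the points in question. This gives i).

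If ii) or iii) fails, there are $\varepsilon\to0$, points $z_\varepsilon\to z_0$ and subspaces $E_\varepsilon\to E$ such that $\nabla\varrho_\varepsilon(z_\varepsilon)$ vanishes on $E_\varepsilon$ and $\nabla^2\varrho_\varepsilon(z_\varepsilon)$ is nonnegative on $E_\varepsilon$. In the first case, $E_\varepsilon=\mathbb R^d\times\{0\}$. In the second, $E_\varepsilon$ is a hyperplane and the whole gradient vanishes.

Along a subsequence, the functions

$$u_\varepsilon(\zeta)=\big(\varrho(z_\varepsilon+\varepsilon\zeta)-\varrho(z_\varepsilon)\big)/\varepsilon$$

converge locally uniformly to a concave function $u$, and their gradients converge almost everywhere. Hence $\nabla u\in S(z_0)$ almost everywhere.

For $b\in E$, we obtain $\int\varphi\,d(\partial_b^2u)\ge0$ and $\int\varphi\,\partial_bu=0$. The Hessian of $u$ is a negative semidefinite matrix measure. The first relation therefore gives $\partial_b^2u=0$, and then $\nabla\partial_bu=0$, on the open unit ball. The second gives $\partial_bu=0$ there. We consider the two cases.

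1) If $E=\mathbb R^d\times\{0\}$, then $\nabla_pu=0$. This is impossible, because the $p$-components of $S(z_0)$ are unit covectors.

2) If $E$ is a hyperplane, then $\nabla u$ lies on a line, has constant length and has mean zero. So it takes two values $\pm\xi$, each with $\varphi$-mass $1/2$, and $E=\ker\xi$. The corresponding geodesics $\gamma_\pm$ have opposite velocities at both ends, so they form a closed geodesic.

Take the normal field $V$ given by Lemma 2.4 b). Its values at the two ends form a vector $b\in E$. Let $Q_\pm$ be the second derivative at $t=0$ of the length of $\gamma_\pm+tV$. Then $Q_++Q_-<0$.

Choose $b_\varepsilon\in E_\varepsilon$ tending to $b$. For almost every $\zeta$ in the unit ball, $\varrho$ has a second order expansion at all the points $z_\varepsilon+\varepsilon\zeta$, and their shortest geodesics converge smoothly to $\gamma_+$ or $\gamma_-$. Vary these geodesics linearly by fields that converge smoothly to $V$ and have end values $b_\varepsilon$. Since length bounds distance from above,

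$$\limsup\nabla^2\varrho(z_\varepsilon+\varepsilon\zeta)(b_\varepsilon,b_\varepsilon)\le Q_\pm.$$

The singular part of $\nabla^2\varrho$ is nonpositive, and its absolutely continuous part is bounded above. Fatou's lemma gives

$$\limsup\nabla^2\varrho_\varepsilon(z_\varepsilon)(b_\varepsilon,b_\varepsilon)\le(Q_++Q_-)/2<0.$$

This contradiction proves the claim.

It remains to treat the diagonal. Choose $r>0$ such that, for $0<|p-q|\le r$, the function $\varrho$ is smooth and $|p-q|^2$ has negative derivative as $p$ starts along the shortest geodesic to $q$. Choose $r_0$ such that $\varrho>4r_0$ when $|p-q|\ge r$. Put

$$D_0=\alpha(|p-q|^2)+\beta(\varrho_\varepsilon).$$

Here $\alpha$ is smooth, equals the identity near $0$, has positive derivative on $[0,r^2)$, and is constant afterwards. The function $\beta$ is smooth and nondecreasing, vanishes up to $2r_0$, and has derivative $1$ after $3r_0$.

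For small $\varepsilon$ and $0<|p-q|<r$, the geodesic direction strictly decreases $D_0$, and it points strictly inward if $p\in\partial X$. For $|p-q|\ge r$, the derivatives of $D_0$ are those of $\varrho_\varepsilon$. ∎

The two negative eigenvalues in iii) allow us to give $p$ and $q$ negative directions that do not interact.

**Lemma 2.6** *In Lemma 2.5, we may further require that $\mathcal C$ is finite and that $D_0$ is quadratic near each $c\in\mathcal C$, with*

$$\partial_{e_c}^2D_0<0,\qquad \partial_{e_c'}^2D_0<0,\qquad \partial_{e_c}\partial_{e_c'}D_0=0. \tag{5}$$

*Here $e_c\in\mathbb R^d\times\{0\}$ is a unit vector and $e_c'=\tau e_{\tau c}$.*

**Proof:** Properties i)–iii) persist under $C^2$-small changes away from the diagonal. By i), $\mathcal C$ lies in the interior of $X\times X$, and $\tau$ acts freely near it. A symmetric perturbation therefore makes all points of $\mathcal C$ nondegenerate.

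Let $Q$ be the Hessian at $c\in\mathcal C$. By ii) and symmetry, there are $Q$-negative unit vectors $e\in\mathbb R^d\times\{0\}$ and $e'\in\{0\}\times\mathbb R^d$. By iii), the open cone of $Q$-negative vectors is connected. It remains connected after the line $\mathbb Re$ is removed, and it contains a vector $Q$-orthogonal to $e$.

Join $e'$ to such a vector inside this set. Lift the path to invertible linear maps $T_t$, $0\le t\le1$, with $T_0=I$ and $T_te=e$. The forms $Q_t=Q(T_t\cdot,T_t\cdot)$ are nondegenerate and negative on $e$ and on $e'$, and $Q_1(e,e')=0$.

First cut off the Taylor remainder, so that $D_0$ is quadratic on a small ball around $c$. Inside this ball, replace $D_0(c+\zeta)$ by

$$D_0(c)+\tfrac12Q_{t(\log|\zeta|)}(\zeta,\zeta),$$

where $t$ changes from $0$ to $1$ as $|\zeta|$ decreases, with $|t'|+|t''|\le\varepsilon$. The new gradient is $Q_t\zeta+O(\varepsilon|\zeta|)$, and the new Hessian is $Q_t+O(\varepsilon)$. For small $\varepsilon$, no critical point is created, and $e,e'$ remain negative throughout the ball. Do this at one point of each pair $\{c,\tau c\}$, and make the mirror change at the other. ∎

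**Lemma 2.7** (*Removal of stationary points*) *There are a closed ball $W\subset\mathbb R^{2d}$, a number $\delta>0$, finitely many polynomials $P_i>-\delta$ on $W$, and a smooth symmetric function $D$ with the following properties. Put*

$$M_0=X\times\Sigma,\qquad \Sigma=\{(w,t):w\in W,\ -\delta\le t\le\max_iP_i(w)\}.$$

*After multiplying the coordinates $(w,t)$ by $\delta$, we have:*

a) *$D(x,y)=|x-y|^2$ near the diagonal of $M_0\times M_0$;*

b) *$-\nabla_xD(x,y)\notin N_{M_0}(x)$ for distinct $x,y\in M_0$;*

c) *there is $r>0$ such that $\langle\nu,y-x\rangle\le\frac12|\nu||y-x|$ whenever $x,y\in M_0$, $|x-y|\le r$ and $\nu\in N_{M_0}(x)$.*

**Proof:** Extend $D_0$ to a smooth symmetric function with compact support in $\mathbb R^{2d}$. Choose $r_1>0$ such that $D_0=|p-q|^2$ near $(X\times X)\cap\{|p-q|\le2r_1\}$. Choose equal small balls $O_c$ around the points $c\in\mathcal C$, such that the doubled balls are disjoint and $D_0$ is quadratic on them. Put

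$$\ell_c=\partial_{e_c}D_0,\qquad a_c=-\partial_{e_c}\ell_c>0.$$

1) *A nonsmooth correction.* Choose a smooth symmetric $d\times d$ matrix field $A(z)$ as follows. It is the orthogonal projection onto $\mathbb Re_c$ on $O_c$, it fixes $e_c$ on the doubled ball, and it is the identity outside the doubled balls. Then $A(\nabla^2_{pp}D_0)A$ has a negative eigenvalue on $Z$. For $b\in\mathbb R^d$ with $|b|\le1$, define

$$\psi_b(z)=D_0(z)-D_0\big(z+\delta^2(A(z)b,0)\big),$$

$$G(z)=\{\nabla\psi_b(z): b\text{ maximizes }\psi_b(z)\}.$$

The functions $\psi_b$ have $C^1$ norm $O(\delta^2)$. We claim that, for small $\delta$,

$$\nabla_pD_0(z)\ne\xi_p\qquad\text{if } z\in X\times X,\ |p-q|\ge r_1,\ \xi\in G(z). \tag{6}$$

Let $\xi=\nabla\psi_b(z)$ for a maximizer $b$, and put $z'=z+\delta^2(A(z)b,0)$. Then

$$\nabla_pD_0(z)-\xi_p=(I+O(\delta^2))\nabla_pD_0(z').$$

If this vanishes, then $\nabla_pD_0(z')=0$. Thus $b$ minimizes $D_0(z+\delta^2(A(z)b,0))$ over the unit ball, with zero gradient. The Hessian in $b$ is then nonnegative on an open half-space of directions, and hence on all directions. So $A(z)\nabla^2_{pp}D_0(z')A(z)\ge0$. Letting $\delta\to0$ along a sequence of counterexamples gives a point of $Z$ that contradicts the choice of $A$. This proves (6).

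On $O_c$, with $\sigma=-\langle b,e_c\rangle$, we have $\psi_b=\delta^2\sigma\ell_c+\frac12\delta^4a_c\sigma^2$. Therefore

$$G(z)=\{\delta^2\sigma\nabla\ell_c:\ \sigma=\pm1,\ \sigma\ell_c(z)\ge0\},\qquad z\in O_c. \tag{7}$$

2) *A map for the variable $w$ to follow.* Put $\Pi_c(z)=c-\ell_c(z)e_c/a_c$. Then $\ell_c\circ\Pi_c=\ell_c$, and (5) gives $\partial_{e_c'}\Pi_c=0$.

Interpolate between the identity and $\Pi_c$ with a cutoff supported very near $c$. We obtain a smooth map $\Xi_0$ that equals $\Pi_c$ near $c$, maps $O_c$ into itself preserving $\ell_c$, and is the identity outside a compact subset of $\bigcup O_c$. By (7),

$$\nabla\Xi_0(z)^TG(\Xi_0(z))=G(z)\qquad\text{for all }z. \tag{8}$$

We construct a bounded smooth map $\Xi:\mathbb R^{2d}\to\mathbb R^{2d}$, independent of $\delta$, such that:

- $\Xi=\Xi_0$ near $Z$;
- near each $z\in Z$, either $\Xi\circ\tau$ is constant, or $z\in O_c$ and $\partial_{e_c}(\Xi\circ\tau)=0$.

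Let $\pi_c$ be the projection along $e_c'$ onto the hyperplane on which the affine function $\partial_{e_c'}D_0|_{O_c}$ vanishes. It fixes $\tau Z\cap O_c$. Take a cutoff $\beta_c$ supported in $O_c$ and equal to $1$ near $c$. Prescribe

$$\Xi(z)=\beta_c(\pi_cz)\,\Pi_c(z)$$

near $\tau Z\cap O_c$, and $\Xi=0$ near the rest of $\tau Z$. These prescriptions are compatible, and the first is constant in the direction $e_c'$. They agree with $\Xi_0$ near $Z\cap\tau Z$. A partition of unity gives the required map.

3) *The set and the function.* Let $W$ be centered at $0$, with radius $R\ge2+2\sup|\Xi|$. For a large integer $j$, take a finite $1/j$-net $\{b_i\}$ of the unit ball, and polynomials $P_i$ within $1/j$ of $\psi_{b_i}$ in $C^1(W)$. Their $C^1$ norms are at most some $L=O(\delta^2)$. Put

$$\rho(w)=\delta\sqrt{|w|^2+j^{-2}}.$$

Let $\eta(p,q)$ be a symmetric cutoff equal to $1$ for $|p-q|\le r_1$ and to $0$ for $|p-q|\ge2r_1$. For $x=(p,w,t)$ and $y=(q,w',t')$, define

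$$\begin{aligned}D(x,y)={}&D_0(p,q)+\eta\,\delta^2\big(|w-w'|^2+|t-t'|^2\big)\\&+(1-\eta)\big[\rho(w-\Xi(p,q))-t+\rho(w'-\Xi(q,p))-t'\big].\end{aligned}$$

We will take $\delta$ small and then $j$ large. Property a) is immediate.

Every vector of $N_\Sigma(w,t)$ has the form

$$(\nu_W-\theta\nabla P_i(w),\ \theta-\theta'),\qquad \nu_W\in N_W(w),\quad\theta,\theta'\ge0. \tag{9}$$

Here $P_i(w)$ is maximal, $\theta=0$ unless $t=P_i(w)$, and $\theta'=0$ unless $t=-\delta$. Indeed, a Fréchet normal to $\Sigma$ is normal to the subset defined by one maximal $P_i$, and the form (9) passes to limits. Note that $\theta\theta'=0$.

The inner product of (9) with $(w'-w,t'-t)$ is at most $2L\theta|w'-w|$. Also, $\langle\nu,q-p\rangle\le C|\nu||q-p|^2$ for $\nu\in N_X(p)$. Since $N_{M_0}=N_X\times N_\Sigma$, property c) follows.

4) *Proof of* b). Suppose that $-\nabla_xD(x,y)\in N_{M_0}(x)$. If $|p-q|\le r_1$, the $p$-component and Lemma 2.5 i) give $p=q$. The preceding estimate for (9) then gives $x=y$.

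Let $|p-q|\ge r_1$. Uniformly in large $j$,

$$\nabla_pD=\nabla_pD_0+O(\delta).$$

By Lemma 2.5 i) and compactness, for small $\delta$ the point $z=(p,q)$ lies in any prescribed compact neighborhood of $Z$ in $X\times X$. Choose this neighborhood so that, on it, $p\notin\partial X$, $\eta$ vanishes locally, and the two properties of $\Xi$ hold.

The $t$-component and (9) give $\theta=1$. The $w$-component gives

$$\nabla\rho(w-\Xi(z))=\nabla P_i(w)-\nu_W.$$

If $|w|=R$, the inner product of the left side with $w$ is at least $\delta R/4$, while that of the right side is at most $LR$. This is impossible for small $\delta$. Hence $\nu_W=0$ and $|\nabla\rho|\le L\le\delta/2$, which implies $|w-\Xi(z)|\le1/j$.

The $p$-component now reads

$$\nabla_pD_0(z)-\nabla_p\Xi(z)^T\nabla P_i(w)=\nabla_p(\Xi\circ\tau)(z)^T\zeta,\qquad|\zeta|\le\delta.$$

Fix $\delta$, and suppose that this occurs for arbitrarily large $j$. Along a subsequence, $z$ and $\zeta$ converge, $w$ tends to $\Xi_0(z)$, and $\nabla P_i(w)$ tends to an element of $G(\Xi_0(z))$. By (8), in the limit

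$$\nabla_pD_0(z)-\xi_p=\nabla_p(\Xi\circ\tau)(z)^T\zeta\qquad\text{for some }\xi\in G(z).$$

If $\Xi\circ\tau$ is constant near $z$, this contradicts (6). Otherwise $z\in O_c$, and the right side is orthogonal to $e_c$. By (7),

$$\ell_c(z)+\delta^2a_c\sigma=0,\qquad \sigma=\pm1,\quad \sigma\ell_c(z)\ge0.$$

This is again a contradiction. Therefore b) holds for all large $j$. ∎

**Lemma 2.8** (*Euclidean realization*) *Let $M_0\subset\mathbb R^N$ be compact, and let $D$ be a smooth symmetric function with properties* a)–c) *of Lemma 2.7. Then there is a polynomial map $\Phi$ such that $M=\{(x,\Phi(x)):x\in M_0\}$ satisfies* (A3′).

**Proof:** After a dilation, assume that $M_0\subset(-\frac12,\frac12)^N$. Let $T(x,y)$ be the vector with components $\tan((y_i-x_i)/2)$. Decrease $r$ so that, for $x,y\in M_0$ with $|x-y|\le r$,

$$-\nabla_xD=2(y-x),\qquad \big|T-\tfrac12(y-x)\big|\le\tfrac18|y-x|.$$

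By c), these pairs also satisfy $\operatorname{dist}(y-x,N_{M_0}(x))\ge\frac12|y-x|$. For $|x-y|\ge r$, property b) and the closed graph give a constant $c>0$ with

$$\operatorname{dist}(-\nabla_xD,N_{M_0}(x))\ge3c.$$

Cut off $D$ outside a small neighborhood of $M_0\times M_0$. Extend it to a smooth symmetric $2\pi$-periodic function vanishing on the diagonal, and approximate it in $C^2$ by a real symmetric trigonometric polynomial $D_1$. Subtracting $(D_1(x,x)+D_1(y,y))/2$, we may assume that $D_1$ also vanishes on the diagonal. By symmetry, $\nabla_x(D_1-D)$ vanishes there too. Hence we can arrange that

$$|\nabla_x(D_1-D)|\le\min\{c,\ |x-y|/2\}.$$

Put

$$V_k(x,y)=\prod_{i=1}^N\cos^{2k}\frac{x_i-y_i}2,\qquad K=V_k-k^{-N}D_1.$$

In the Fourier basis, the coefficient matrix of $V_k$ is diagonal, with nonnegative entries $\prod_i4^{-k}\binom{2k}{k+m_i}$. On the finitely many frequencies $m$ occurring in $D_1$, these entries are asymptotic to $(\pi k)^{-N/2}$. So for large $k$, the real kernel $K$ is positive semidefinite and has finite rank. Thus $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a smooth map $\Phi$ into a Euclidean space. Since $K(x,x)=1$,

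$$\nabla\Phi(x)^T(\Phi(y)-\Phi(x))=\nabla_xK=kV_kT-k^{-N}\nabla_xD_1.$$

For $|x-y|\le r$, this vector is within $\frac14a|y-x|$ of $a(y-x)$, where $a=kV_k/2+2k^{-N}$. Its distance from $N_{M_0}(x)$ is therefore at least $\frac12k^{-N}|y-x|$.

For $|x-y|\ge r$, the term $kV_kT$ decays exponentially in $k$. The distance is then at least $ck^{-N}$ for large $k$. Fixing such a $k$, we obtain $c'>0$ with

$$\operatorname{dist}\big(\nabla\Phi(x)^T(\Phi(y)-\Phi(x)),N_{M_0}(x)\big)\ge c'|x-y|\qquad(x,y\in M_0). \tag{10}$$

Inequality (10) survives, with a smaller constant, a $C^1$-small change of $\Phi$ on the cube. We may therefore take $\Phi$ polynomial. Multiplying $\Phi$ by a large constant, we may also assume that $c'>1$.

The map $(x,x')\mapsto(x,x'-\Phi(x))$ is a diffeomorphism taking $M$ to $M_0\times\{0\}$. Hence

$$N_M(x,\Phi(x))=\{(\nu,\nu'):\nu+\nabla\Phi(x)^T\nu'\in N_{M_0}(x)\}, \tag{11}$$

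and likewise for the Fréchet cones. By (10), the vector $(y-x,\Phi(y)-\Phi(x))$ does not belong to (11) when $y\ne x$. ∎

**Theorem 2.9** (*Realization*) *Let $X\subset\mathbb R^d$, $d\ge5$, be a simply connected compact domain with smooth boundary. In some Euclidean space there is a compact semialgebraic set $M$, homeomorphic to $X\times[0,1]^{2d+1}$, that satisfies* (A3′). *Moreover:*

a) *$M$ is a finite union of sets defined by polynomial constraints whose active gradients are linearly independent;*

b) *$M=\overline\Omega$ for smooth constraints $g$ and polynomial constraints $h$ such that $\nabla h$ has full row rank,* (A1) *holds, and* (3) *holds at every point of $M$.*

**Proof:** Apply Lemmas 2.7 and 2.8. The set $\Sigma$ is homeomorphic to a cube, which gives the first assertion. Put

$$h(x,x')=x'-\Phi(x),\qquad g_2=|w|^2-R^2,\qquad g_3=-\delta-t.$$

Together with $g_1(p)$ and one constraint $t-P_i(w)\le0$, these describe the sets in a).

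For b), add small generic constants to the $P_i$ when choosing them. By Sard's theorem, we may then assume that $0$ is a regular value of each difference $P_i-P_l$, $i\ne l$, both on $\mathbb R^{2d}$ and on $\partial W$. Let $Y$ be the closed set of points $(w,t)$ at which $t=\max_iP_i(w)$ and at least two indices attain the maximum.

At a point of $Y\cap\Sigma$, a Fréchet normal has the form (9) for two different indices. By the choice of constants, this forces $\theta=0$. So $\hat N_\Sigma=N_W\times\{0\}$ there.

Off $Y$, the function $t-\max_iP_i$ locally has the sign of one of the smooth functions $1$, $-1$ or $t-P_i$. Combine these local functions by a partition of unity with compact supports in the complement of $Y$. Give the terms positive weights so small that the sum converges with all derivatives on the whole space.

The sum $g_4$ is smooth and has the sign of $t-\max_iP_i$. Its gradient vanishes on $Y$, and is a positive multiple of $\nabla(t-P_i)$ on the rest of its zero set. With $g=(g_1,\dots,g_4)$, we have $\overline\Omega=M$, and (3) follows from the Fréchet version of (11). ∎

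**Theorem 2.10** (*Classification*) *For a nonempty finite simplicial complex $\mathcal K$, the following are equivalent:*

1) *$\mathcal K$ is simply connected;*

2) *$\mathcal K$ is homotopy equivalent to a compact semialgebraic set satisfying* (A3);

3) *$\mathcal K$ is homotopy equivalent to a compact neighborhood retract in some $\mathbb R^n$ satisfying* (A3′).

*The set in* 3) *can be chosen semialgebraic.*

**Proof:** Theorem 2.2 shows that 2) and 3) each imply 1). Conversely, embed $\mathcal K$ in $\mathbb R^d$ with $d\ge5$, and apply Theorem 2.9 to a smooth regular neighborhood of it. ∎

**Corollary 2.11** *There are smooth constraints satisfying* (A1), (A3) *and Guignard's constraint qualification such that:*

a) *$\overline\Omega$ has a continuous self-map without fixed points;*

b) *for every smooth $f$ and every initial point $\omega^0$, the zero set of* (2) *is unbounded.*

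**Proof:** Apply Theorem 2.9 with $X$ diffeomorphic to the product of $S^2$ and a closed three-dimensional ball. The antipodal map on the factor $S^2$ gives a).

The manifold $\Omega$ is a graph over the interior of $M_0$ and has Euler characteristic $2$. Put $c_j=-u_j^0g_j(x^0)>0$. The zeros of (2) with $\lambda=\lambda^0$ correspond to the critical points on $\Omega$ of

$$B_\mu(x)=(1-\mu)\Big(\langle\lambda^0,f(x)\rangle-\mu\sum_jc_j\log(-g_j(x))\Big)+\frac\mu2|x-x^0|^2,$$

with $u_j=-\mu c_j/g_j(x)$.

Suppose that the zero set is bounded. Then the critical points for $\frac12\le\mu\le1$ lie in a compact subset of $\Omega$, so their total index is independent of $\mu$. By (A3), the only critical point of $B_1$ is the nondegenerate minimum $x^0$, so this index is $1$. On the other hand, $B_{1/2}$ is proper and bounded below, and a sufficiently high sublevel set is a deformation retract of $\Omega$. By the Poincaré-Hopf theorem, the index is $2$. This is a contradiction. ∎

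Therefore, among compact semialgebraic sets, the normal cone condition allows exactly the simply connected finite homotopy types. The contractibility of the feasible sets in Ref. [1] depends on the constraint qualification, and Theorem 1.1 fails if MFCQ is replaced by (3). Corollary 2.11 concerns the whole zero set; it does not assert that the particular path from $(\omega^0,1)$ is unbounded.

Two questions remain open here. One is the least ambient dimension of a noncontractible semialgebraic example, which is at least four by Corollary 2.3. The other is whether Theorem 2.2 holds under (A3) alone, without (A4).
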